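# Trade-off Functions for DP-SGD with Random Allocation at Every Noise Level: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the trade-off function of DP-SGD with random allocation from both sides, for every noise multiplier $\sigma$, number of rounds per epoch $M$ and number of epochs $E$. A closed formula determines the smallest $\delta$ for which the trade-off function is at least $1-a-\delta$, within a factor $5$ whenever $\delta<1/40$. For one epoch, earlier closed forms need $\sigma\ge\sqrt{3/\ln M}$ or $\sigma\ge(1-o(1))/\sqrt{\ln M}$. Ours reaches the impossibility threshold $1/\sqrt{2\ln M}$. We also find the exact asymptotic value of $\delta$ in every regime, including a range in which the limiting curve is not Gaussian. Finally, we prove an explicit Gaussian-DP guarantee whose additive error, $4.85/M$ at $\sigma=1$, is independent of $E$ and of optimal order. Enlarging the Gaussian parameter by any fixed factor makes the error superpolynomially small, with an optimal exponent. This solves an open problem of van Dijk and Ertan.

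## 1 Introduction

In the $f$-DP framework (Dong et al., 2022), a privacy guarantee is a curve: the smallest false negative rate an adversary can reach at false positive rate $a$. Perfect privacy is the diagonal $1-a$. We study this curve for DP-SGD with *random allocation*, where each sample is sent to one of $M$ minibatches, uniformly and afresh in each of $E$ epochs. We write $f_E$ for the curve and $\delta_E$ for its largest gap below the diagonal.

The main theorem of van Dijk and Ertan (2026, Theorem 3.1) bounds $\delta_1$ through the Berry–Esseen theorem. Its hypotheses force $\sigma\ge\sqrt{3/\ln M}$, and its loss is linear in $E$. Ertan and van Dijk (2026b) later proved the chi-square bound
$$\delta_E\le\tfrac12\sqrt{\big(1+(e^{1/\sigma^2}-1)/M\big)^E-1},\tag{1}$$
which for one epoch is useful down to $\sigma\approx1/\sqrt{\ln M}$. Meaningful privacy is impossible below $1/\sqrt{2\ln M}$ (Ertan and van Dijk, 2026a). These closed forms leave a factor $\sqrt2$ in the noise undecided, and they bound the curve only by a straight line.

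We remove both limitations. We give a closed formula $\Delta$ in $(\sigma,M,E)$ such that
$$\min\{\Delta/5,\;1/40\}\;\le\;\delta_E\;\le\;\Delta,$$
and we compare the whole curve with the Gaussian trade-off function $G_\nu$:
$$f_E(a)\ \ge\ G_\nu(a)-\frac{e^{2/\sigma^2}\sqrt{e^{1/\sigma^2}-1}}{2\sigma M}\qquad\text{with}\qquad\nu=\sqrt{\frac{E(e^{1/\sigma^2}-1)}{M}}.\tag{2}$$
Neither statement has a validity condition.

Our contributions are the following.

1. **A two-sided bound at every noise level** (Theorem 3.1). It contains (1) as a limiting case and improves on it by a power of $M$ at low noise.
2. **Gaussian DP plus an explicit error** (Theorem 3.2). This is the concrete multi-epoch bound that van Dijk and Ertan ask for, and it makes the two sequences in their asymptotic theorem explicit (Corollary 3.3). Its rates and its range of $\sigma$ are optimal (Proposition 4.3).
3. **Exact asymptotics for arbitrary $\sigma$ and $E$** (Theorem 4.1). They give the sharp noise threshold for polynomially many epochs (Corollary 4.2). They also show that at low noise the leakage grows faster than $\sqrt E$.

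Proofs are in the appendices, which Appendix A outlines.

**Related work.** Numerical methods evaluate the privacy of a given parameter setting to high accuracy (Feldman and Shenfeld, 2026a,b; Ertan and van Dijk, 2026b). Our aim is formulas that show the dependence on the parameters. Our proofs borrow from sparse signal detection, the random energy model and option pricing. Appendix B gives the details.

## 2 Background: DP-SGD & $f$-DP

Each round of DP-SGD clips the gradients in its minibatch to norm $C$, sums them and adds $N(0,\sigma^2C^2I)$ noise. Two datasets are neighbors if one arises from the other by replacing a sample with a null sample of gradient zero.

For distributions $P,Q$, let $T(P,Q)(a)$ be the smallest Type II error of a level-$a$ test of $P$ against $Q$. With $\Phi$ and $\varphi$ the standard normal distribution function and density,
$$G_\nu(a)=T(N(0,1),N(\nu,1))(a)=\Phi(\Phi^{-1}(1-a)-\nu).$$
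The hockey-stick divergence $H_h(Q\|P)=\mathbf E_P(dQ/dP-h)_+$ is dual to the trade-off function:
$$T(P,Q)(a)=\sup_{h>0}\{1-ha-H_h(Q\|P)\},\qquad H_h(Q\|P)=\sup_{a\in[0,1]}\{1-ha-T(P,Q)(a)\}.\tag{3}$$

**Adversarial model.** Throughout, we put
$$n=EM,\qquad b=1/\sigma^2,\qquad y(x)=e^{x/\sigma-b/2},\qquad Y=y(X)\ \text{ with }X\sim N(0,1).$$
Let $P$ be the law of $n$ independent standard normals $X_{ij}$, with $i\le E$ and $j\le M$. Let $Q$ be obtained by adding $1/\sigma$ to one uniformly chosen coordinate in each epoch $i$, independently across epochs. The likelihood ratio is
$$L=\frac{dQ}{dP}=\prod_{i=1}^E\frac1M\sum_{j=1}^MY_{ij},\qquad Y_{ij}=y(X_{ij}).$$

We use the following known reduction. For all neighbors and all adaptively chosen gradients, the trade-off function of the outputs is at least $T(P,Q)$ in one order and at least $T(Q,P)$ in the other, and some instance attains both. This is Theorem 3.1 of Chua et al. (2025) and of Feldman and Shenfeld (2025), composed over epochs (Zhu et al., 2022, Theorem 10).

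Hence the largest $f_E$ for which $E$ epochs are $f_E$-DP is the largest convex function below both $T(P,Q)$ and $T(Q,P)$. It satisfies $f_E\ge f_1^{\otimes E}$, and
$$\delta_E=\max_a\{1-a-f_E(a)\}=\mathrm{TV}(P,Q)=\tfrac12\mathbf E|L-1|.$$
Expectations without a subscript are taken under $P$.

## 3 Main Theorems

For $t\ge0$, let $U_t$ be $Y$ clipped to $[y(-t),y(t)]$, and define
$$v_t=\operatorname{Var}U_t,\qquad\omega_t=\mathbf E(Y-y(t))_+=\Phi(1/\sigma-t)-y(t)\Phi(-t).$$
The variance is also in closed form, since
$$\mathbf EU_t^k=e^{k(k-1)b/2}\big[\Phi(t-k/\sigma)-\Phi(-t-k/\sigma)\big]+\Phi(-t)\big[y(t)^k+y(-t)^k\big].$$

**Theorem 3.1.** *Let $\sigma>0$ and $M,E\ge1$, and put*
$$\Delta(t)=\tfrac12\sqrt{(1+v_t/M)^E-1}\;+\;1-(1-\omega_t)^E.$$
*Then $f_E(a)\ge1-a-\Delta(t)$ for all $a\in[0,1]$ and all $t\ge0$. For $t_n=\Phi^{-1}\big(1-\frac1{2n}\big)$,*
$$\min\{\Delta(t_n)/5,\;1/40\}\;\le\;\delta_E\;\le\;\Delta(t_n).$$

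**Theorem 3.2.** *Let $\sigma>0$ and $M,E\ge1$, and let $\nu$ be as in (2). The following hold for all $a\in[0,1]$.*

*(a) For $p\in[1,2]$ and $\kappa=(e^{2pb}/n)^{1-1/p}$,*
$$-\frac{\nu\kappa}{2\sigma}\;\le\;f_E(a)-G_\nu(a)\;\le\;\frac{\nu\kappa}{2\sigma}+\frac{\nu\kappa}{\sqrt{2\pi}}\Big(\frac{Ee^b}{M}\Big)^{1-1/p}.$$

*(b) For $\rho>0$ and every integer $k\ge1$, we have $f_E(a)\ge G_{\nu\sqrt{1+\rho}}(a)-\eta$, where*
$$\eta=\frac{\rho\nu\,(k-1)!}{10}\Big(\frac{8k-4}{\sigma^2\rho^2}\Big)^kD_k,\qquad D_k=\max\Big\{\Big(\frac{e^{4b}}n\Big)^k,\ \Big(\frac{e^{4kb}}n\Big)^{2k-1}\Big\}.$$

### 3.1 Interpretation

**Two sources of leakage.** The square root in $\Delta(t)$ measures the evidence accumulated over ordinary rounds. The remaining term accounts for the chance that a round containing the sample stands out by itself. As $t\to\infty$, $\Delta(t)$ becomes (1), which is already smaller than the $\delta$ of van Dijk and Ertan. At low noise the chi-square divergence is dominated by observations that almost never occur, and a finite $t$ discounts them.

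**The error does not accumulate.** Taking $p=2$ in Theorem 3.2(a) gives (2), where $E$ enters only through $\nu$. Values of $p$ near $1$ extend the Gaussian description down to $\sigma\approx\sqrt{2/\ln n}$.

**Explicit convergence rates.** Theorem 4.2 of van Dijk and Ertan asserts the existence of sequences $\gamma'_M=O(\sqrt{\ln M}/M)$ and $\hat\delta_M=o(1/M)$ with the following property. Here $f_{0,\delta}(a)=(1-a-\delta)_+$ and $\mu=\sqrt{(e^b-1)/(M-1)}$.

**Corollary 3.3.** *For all $\sigma>0$ and $M\ge2$, we have $f_1\ge G_{\mu+\gamma'_M}\otimes f_{0,\hat\delta_M}$ with*
$$\gamma'_M=\frac{\sqrt{(e^b-1)\ln M}}{2M},\qquad\hat\delta_M=\min\Big\{1,\ \frac{e^{4b}\sqrt{e^b-1}}{5\sigma^2\,\Phi(-(\mu+\gamma'_M)/2)\,M\sqrt{\ln M}}\Big\}.$$

## 4 Asymptotic Analysis

Consider any sequence of parameters with
$$n\to\infty\qquad\text{and}\qquad\sigma\sqrt{2\ln n}\to\alpha\in[0,\infty].\tag{4}$$
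Every sequence with $n\to\infty$ has a subsequence of this kind. Put $t=t_n$. For $\alpha>1$, define $\beta=\min\{\alpha,2\}$ and the scale
$$c=\sqrt{\frac{Ev_t}{2M}}\quad\text{if }\alpha\ge2,\qquad c=\frac{y(t)}M\Big(\frac{\Gamma(2-\alpha)}{2(\alpha-1)}\Big)^{1/\alpha}\quad\text{if }1<\alpha<2.$$
Let $S_\beta$ be the centered stable variable with $\mathbf Ee^{-\lambda S_\beta}=e^{\lambda^\beta}$ for $\lambda\ge0$, so that $S_2$ has law $N(0,2)$. We write $q_W$ for the quantile function of a random variable $W$.

**Theorem 4.1.** *Assume (4).*

*(i) If $\alpha\le1$, then $\delta_E=(1+o(1))\big(1-\Phi(t-1/\sigma)^E\big)$.*

*(ii) If $\alpha>1$ and $c\to0$, then $\delta_E=(1+o(1))\,c/\Gamma(1/\beta)$. Moreover, uniformly in $a$,*
$$T(P,Q)(a)=1-a-c\int_{1-a}^1q_{S_\beta}(x)\,dx+o(c).$$

*(iii) If $\alpha>1$ and $c\to c_0\in(0,\infty)$, then $T(P,Q)(a)\to\int_0^{1-a}q_\Lambda(x)\,dx$ uniformly in $a$. The law of $\Lambda$ is determined by*
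$$\mathbf E\Lambda^z=\exp\Big(-c_0^\beta\,\frac{z\,\Gamma(\beta-z)}{\Gamma(1-z)}\Big),\qquad0<z<1.$$

*(iv) If $\alpha>1$ and $c\to\infty$, then $\delta_E\to1$.*

For $\beta=2$ the limit in (iii) is $G_{c_0\sqrt2}$. For $\beta<2$ the exponent is not quadratic in $z$, so the limit is not a Gaussian trade-off function.

**Corollary 4.2.** *Let $M\to\infty$ and $\sigma=s/\sqrt{\ln M}$ with $s>0$ fixed.*

*(i) Let $E=M^{\gamma+o(1)}$ with $0\le\gamma<1$. Then $\delta_E\to0$ if $s>s_*$ and $\delta_E\to1$ if $s<s_*$, where*
$$s_*=\frac{\sqrt{1+\gamma}+\sqrt\gamma}{\sqrt2}\quad\text{for }\gamma\le\tfrac13,\qquad s_*=\frac1{\sqrt{1-\gamma}}\quad\text{for }\gamma\ge\tfrac13.$$

*(ii) If $1/\sqrt2<s<\sqrt2$, then $\delta_1=M^{-(1-1/(s\sqrt2))^2+o(1)}$, and $\delta_E/\delta_1\to E^{1/(s\sqrt2)}$ for every fixed $E$.*

**The noise threshold.** For one epoch $s_*=1/\sqrt2$, so the impossibility threshold is sharp. The bound (1) has threshold $1/\sqrt{1-\gamma}$, which is too large for every $\gamma<1/3$. Part (ii) shows that the $\sqrt E$ law fails for the true leakage when $1/\sqrt2<s<\sqrt2$.

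**Optimality of the Gaussian bound.** The order $1/M$ in (2), the exponent given by Theorem 3.2(b), and the range of $\sigma$ are all best possible.

**Proposition 4.3.** *(i) For fixed $\sigma$ and $E=1$,*
$$\liminf_{M\to\infty}M\sup_a\{G_\nu(a)-f_1(a)\}\ \ge\ \frac{(e^b-1)^2}{6\sqrt{2\pi e}}.$$

*(ii) Fix $\sigma$ and $\rho>0$, and let $n\to\infty$ with $\nu\ln^2n\to0$. Then both $\sup_a\{G_{\nu\sqrt{1+\rho}}(a)-f_E(a)\}$ and the smallest $\eta$ in Theorem 3.2(b) equal $\exp\big(-(1+o(1))\,\sigma^2\ln^2n/8\big)$.*

*(iii) Assume (4) and $Ee^b=O(M)$. If $\alpha>2$, then $\sup_a|f_E(a)-G_\nu(a)|=o(\nu)$. If $1<\alpha<2$, then $\delta_E=o(\nu)$, and this supremum is of order $\nu$.*

## 5 Concrete Parameter Settings

### 5.1 Single-Epoch Regime ($E=1$)

The table lists numbers of rounds $M$ that certify $\delta_1\le1/100$. The Berry–Esseen column uses the sharper version of that bound, with the exact third moment. The last column is rounded up.

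| $\sigma$ | Berry–Esseen | Chi-square (1) | This paper |
|---|---|---|---|
| $1$ | $4.3\times10^5$ | $4.3\times10^3$ | $3.7\times10^3$, by (2) |
| $1/3$ | $4.8\times10^{15}$ | $2.0\times10^7$ | $1.4\times10^7$, by $\Delta(6)$ |
| $1/4$ | $6.3\times10^{24}$ | $2.2\times10^{10}$ | $4.7\times10^9$, by $\Delta(6.5)$ |
| $1/5$ | $3.4\times10^{36}$ | $1.8\times10^{14}$ | $4.2\times10^{12}$, by $\Delta(7.5)$ |

The gain over (1) is modest at moderate noise and grows without bound as $\sigma$ decreases.

### 5.2 Multiple Epochs

At moderate noise the main gain is at small false positive rates, where a line $1-a-\delta$ says little.

Take the worked setting of van Dijk and Ertan, $\sigma=1$ and $M=1.14\times10^6$, and run $E=100$ epochs. Their theorem gives $f_E(a)\ge0.366-a$. Theorem 3.2(b) with $\rho=0.1$ and $k=2$ gives
$$f_E(a)\ge G_{0.0129}(a)-4.1\times10^{-11}.$$
For $\sigma=2$, $M=1000$ and $E=100$, the choice $\rho=0.1$ and $k=5$ gives
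$$f_E(a)\ge G_{0.177}(a)-3.6\times10^{-10}.$$

## 6 Conclusion

We have determined the gap between the trade-off function and the diagonal for all $(\sigma,M,E)$, within a constant factor at finite sizes and exactly in the limit. Above $\sigma\approx\sqrt{2/\ln(EM)}$, the whole curve is Gaussian up to explicit errors. Two questions remain. One is the best constant in Theorem 3.1, which we have not optimized. The other is an explicit convergence rate for the non-Gaussian curves of Theorem 4.1.

## A Appendix Outline

Appendix B reviews earlier work. The proofs then follow two tracks.

**Non-asymptotic track.** Appendix C proves Theorem 3.1 by clipping the likelihood ratio and matching each term of $\Delta$ with a lower bound. Appendix D proves Theorem 3.2 and Corollary 3.3. It writes $L$ as the end point of a continuous martingale and shows that the quadratic variation of its logarithm is nearly deterministic.

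**Asymptotic track.** Appendix E proves Theorem 4.1 and Corollary 4.2 by reducing $L$ to one sum of $n$ independent terms. Appendix F proves Proposition 4.3.

## B Related Work

**Random allocation.** The closest results are those of van Dijk and Ertan (2026) and Ertan and van Dijk (2026b). Besides (1), the latter paper gives an exact integral representation of $\delta_E$ and observes that (1) can be very loose at small $\sigma$. For *fixed* $\sigma$ it proves the Gaussian limit, and that $\delta_E\sim\nu/\sqrt{2\pi}$ when $E/M\to0$. These are special cases of Theorem 4.1. The Gaussian limit for Poisson subsampling is due to Bu et al. (2020).

Feldman and Shenfeld (2026b) refer to a companion paper in which the chi-square divergence controls a Gaussian approximation of the privacy loss of random allocation. We know it only from that description and have not compared its error terms with Theorem 3.2. By Proposition 4.3(iii), the Gaussian curve with the chi-square parameter does not describe the low-noise range covered by Theorems 3.1 and 4.1.

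**Sparse detection and random energies.** Truncating the likelihood ratio before taking its second moment is a standard method in sparse detection. After a change of variables, the threshold in Corollary 4.2(i) is the boundary that Ingster (1997) and Donoho and Jin (2004) found for independent mixtures. Ingster also obtained infinitely divisible limits of the kind in Theorem 4.1(iii).

Stable limits for sums of lognormals are due to Bovier et al. (2002) and Ben Arous et al. (2005). Proposition E.1 rederives them in the form we need. Narang et al. (2026) find a critical window like that of Theorem 4.1(i) for planted stars. What we add is the finite-size two-sided bound, and the exact leakage of random allocation for every $E$, including when it tends to zero.

**Stochastic calculus.** Identity (7) is the hedging-error formula of El Karoui et al. (1998), applied to a likelihood ratio. Running a partition function in Brownian time goes back to Comets and Neveu (1995). The Laplace representation in Lemma D.2 is classical for ratios of sums (Fuchs et al., 2002).

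## C Clipping: Proof of Theorem 3.1

The formulas for $\omega_t$ and $\mathbf EU_t^k$ follow from $\mathbf E[Y^k;X\le x]=e^{k(k-1)b/2}\Phi(x-k/\sigma)$.

Put $\xi=U_t-\mathbf EU_t$, with copies $\xi_{ij}$ formed from the $X_{ij}$, and let
$$A_i=\frac1M\sum_j\xi_{ij},\qquad\nu_t=\sqrt{Ev_t/M}.$$
The $A_i$ are independent and centered with variance $v_t/M$, so products over distinct sets of epochs are orthogonal. Hence, for $\lambda\in[0,1]$ and $x=\lambda\nu_t$,
$$\mathbf E\Big(\prod_i(1+\lambda A_i)-1-\lambda\sum_iA_i\Big)^2=(1+x^2/E)^E-1-x^2\le e^{x^2}-1-x^2.\tag{5}$$

**Proposition C.1.** *For $t\ge0$ we have $1+\xi>0$, $\mathbf E|Y-1-\xi|\le2\omega_t$ and $\delta_E\le\Delta(t)$.*

*Proof:* By convexity, $y(t+x)-y(t)\ge y(-t)-y(-t-x)$ for $x\ge0$. Since $X$ is symmetric, $\mathbf EU_t\le\mathbf EY=1$. Thus $1+\xi\ge U_t>0$ and $(Y-1-\xi)_+\le(Y-y(t))_+$. The second claim follows because $Y-1-\xi$ is centered.

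Consequently, the law with density $1+\xi$ relative to $N(0,1)$ is within total variation $\omega_t$ of $N(1/\sigma,1)$. Let $\tilde Q$ be obtained from $Q$ by using this law for the $E$ chosen coordinates. Coupling these coordinates independently gives $\mathrm{TV}(Q,\tilde Q)\le1-(1-\omega_t)^E$.

The ratio $d\tilde Q/dP=\prod_i(1+A_i)$ has variance $(1+v_t/M)^E-1$. By Cauchy–Schwarz, $\mathrm{TV}(\tilde Q,P)$ is at most half the square root of this variance. Adding the two distances gives $\Delta(t)$. ∎

**Proposition C.2.** *For $t\ge0$, $\ \delta_E\ge\Phi(t)^n\big(1-(1-\omega_t)^E\big)$.*

*Proof:* The event that all coordinates are at most $t$ has probability $\Phi(t)^n$ under $P$ and $\Phi(t)^{n-E}\Phi(t-1/\sigma)^E$ under $Q$. It remains to note that
$$\frac{\Phi(t-1/\sigma)}{\Phi(t)}=\mathbf E[Y\mid X\le t]\le\mathbf E\min\{Y,y(t)\}=1-\omega_t.\qquad∎$$

**Proposition C.3.** *For $t=t_n$ and $0\le x\le\nu_t$, $\ 2\delta_E\ge x/\sqrt5-\sqrt{e^{x^2}-1-x^2}$.*

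*Proof:* We may assume $x>0$. Put $\lambda=x/\nu_t\le1$. Both $1+\lambda\xi$ and $Y-1-\lambda\xi$ are non-decreasing functions of $X$, and the latter is centered. For a convex Lipschitz function $g$ with right derivative $g'$,
$$\mathbf Eg(Y)-\mathbf Eg(1+\lambda\xi)\ge\mathbf E\big[g'(1+\lambda\xi)(Y-1-\lambda\xi)\big]\ge0,$$
because non-decreasing functions of one variable have non-negative covariance.

Now $|L-1|$ is convex and Lipschitz in each $Y_{ij}$ when the others are fixed. Replacing the variables one at a time and applying (5) gives
$$2\delta_E\ge\mathbf E\Big|\prod_i(1+\lambda A_i)-1\Big|\ge\lambda\,\mathbf E|A|-\sqrt{e^{x^2}-1-x^2},\qquad A=\sum_iA_i.$$

Each of the two extreme values of $\xi$ has probability $1/(2n)$. Therefore $\xi^2\le2nv_t$, and so $\mathbf E\xi^4\le2nv_t^2$. It follows that
$$\mathbf EA^4\le\frac{3n^2v_t^2+n\mathbf E\xi^4}{M^4}\le5\nu_t^4.$$
Hölder's inequality gives $\mathbf E|A|\ge(\mathbf EA^2)^{3/2}/(\mathbf EA^4)^{1/2}\ge\nu_t/\sqrt5$. ∎

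*Proof of Theorem 3.1:* The upper bound is Proposition C.1. For the lower bound let $t=t_n$ and suppose $\delta_E<1/40$.

Since $e^{x^2}-1-x^2\le x^4e^{x^2}/2$, Proposition C.3 gives $2\delta_E\ge0.339x$ for $x\le\min\{\nu_t,0.15\}$. The value $x=0.15$ would give $\delta_E>1/40$. Hence $\nu_t<0.15$ and $2\delta_E\ge0.339\nu_t$, so that
$$\tfrac12\sqrt{(1+v_t/M)^E-1}\le\tfrac12\nu_te^{\nu_t^2/2}\le\frac{1.012}{0.339}\,\delta_E\le3\delta_E.$$
Also $\Phi(t)^n\ge1/2$, so Proposition C.2 gives $1-(1-\omega_t)^E\le2\delta_E$. Thus $\Delta(t_n)\le5\delta_E$. ∎

## D Trade-Off Function: Proof of Theorem 3.2

We use three published inequalities. For a smooth Lipschitz function $F$ of a Gaussian vector with covariance $uI$, and an integer $k\ge1$,
$$\mathbf E|F-\mathbf EF|\le\sqrt{\pi u/2}\;\mathbf E|\nabla F|,\qquad\mathbf E(F-\mathbf EF)^{2k}\le((2k-1)u)^k\,\mathbf E|\nabla F|^{2k}.\tag{6}$$
These are from Pisier (1986, Theorem 2.2) and Nourdin et al. (2009, Proposition 3.1). The third says that a density $e^{-V}$ on $\mathbb R$ with $V''\ge1/u$ has variance at most $u$ (Brascamp and Lieb, 1976, Theorem 4.1).

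### D.1 Brownian Representation

Under $P$, let $B_{ij}$ be independent Brownian motions on $[0,b]$ with $X_{ij}=\sigma B_{ij}(b)$. Define
$$Y_{ij}(u)=e^{B_{ij}(u)-u/2},\qquad w_{ij}=\frac{Y_{ij}(u)}{\sum_lY_{il}(u)},\qquad L_u=\prod_i\frac1M\sum_jY_{ij}(u),\qquad R_u=\sum_{i,j}w_{ij}^2.$$
All epochs run in the same time variable $u$, which lets their fluctuations cancel.

We have $L_b=L$ and $dL_u=L_u\sum w_{ij}\,dB_{ij}$, so $d\langle L\rangle_u=L_u^2R_u\,du$ with $R_u\le E$. Extend $Q$ to paths by $dQ=L_b\,dP$. Under $Q$, the vector $B(u)$ is $N(0,uI)$ with a shift of $u$ in one independent uniform coordinate of each epoch.

We write $\mathbf E_*$ in statements that hold under both $P$ and $Q$. Put $r_0(u)=Ee^u/M$, so that $\int_0^br_0=\nu^2$.

**Lemma D.1.** *Let $\rho\ge0$, $r=(1+\rho)r_0$ and $\nu'=\nu\sqrt{1+\rho}$.*

*(i) If $\mathbf E_*(R_u-r(u))_+\le\epsilon\,r(u)$ on $(0,b]$, then $f_E\ge G_{\nu'}-\epsilon\nu'/\sqrt{2\pi}$.*

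*(ii) If $\mathbf E_Q(r(u)-R_u)_+\le\epsilon\,r(u)$ on $(0,b]$, then $f_E\le G_{\nu'}+\epsilon\nu'/\sqrt{2\pi}$.*

*Proof:* Fix $h>0$ and let $K(x,z)=\mathbf E(xe^{\sqrt zX-z/2}-h)_+$. Then $K(1,\nu'^2)$ is the hockey-stick divergence of the pair defining $G_{\nu'}$. With $\zeta=(\ln(x/h)+z/2)/\sqrt z$, differentiation gives
$$K_x=\Phi(\zeta),\qquad K_z=\tfrac12x^2K_{xx}=\frac{x\varphi(\zeta)}{2\sqrt z}.$$

Let $z(u)=\int_u^br$, and apply Itô's formula to $K(L_u,z(u))$ on $[0,b']$ with $b'<b$. The stochastic integral has mean zero, since $K_x$ is bounded and $L_u$ is a square-integrable martingale. As $b'\uparrow b$, $K(L_{b'},z(b'))\to(L-h)_+$ in $L^1$. Writing $\zeta_u$ for the value of $\zeta$ at $(L_u,z(u))$, we obtain
$$H_h(Q\|P)-K(1,\nu'^2)=\int_0^b\frac{\mathbf E_Q\big[\varphi(\zeta_u)(R_u-r(u))\big]}{2\sqrt{z(u)}}\,du.\tag{7}$$
Here the factor $L_u$ has turned $\mathbf E_P$ into $\mathbf E_Q$.

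We have $0\le\varphi\le1/\sqrt{2\pi}$ and $\int_0^br/(2\sqrt z)\,du=\nu'$. So (7) is at most $\epsilon\nu'/\sqrt{2\pi}$ in case (i), and at least $-\epsilon\nu'/\sqrt{2\pi}$ in case (ii). By (3), both conclusions hold for $T(P,Q)$. This proves (ii), since $f_E\le T(P,Q)$.

Under $Q$, the process $1/L_u$ is a square-integrable martingale with $d\langle1/L\rangle_u=L_u^{-2}R_u\,du$. The same argument with $P$ and $Q$ exchanged therefore gives the lower bound for $T(Q,P)$. This common lower bound is convex, so it lies below $f_E$. ∎

### D.2 Moments of the Weights

Fix $u\in(0,b]$, and let $Y(u)$ be a copy of $Y_{ij}(u)$ under $P$, so that $\mathbf EY(u)^q=e^{q(q-1)u/2}$. The next lemma allows the random denominator of $w_{ij}$ to be replaced by $M$ in moment bounds.

**Lemma D.2.** *For exponents $q_{ij}\in\{0\}\cup[2,\infty)$,*
$$\mathbf E_*\prod_{i,j}w_{ij}^{q_{ij}}\le\prod_{i,j}\mathbf E\,(Y(u)/M)^{q_{ij}}.$$

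*Proof:* The epochs are independent under both measures. It therefore suffices to treat one epoch, with $q=\sum_jq_j\ge2$. For $\lambda\ge0$ put
$$\psi(\lambda)=-\ln\mathbf Ee^{-\lambda Y(u)},\qquad m_p(\lambda)=e^{\psi(\lambda)}\,\mathbf E\big[Y(u)^pe^{-\lambda Y(u)}\big].$$
The second derivative of $\ln m_p$ in $p$ is the variance of the density proportional to $\exp\big(px-\lambda e^x-(x+u/2)^2/(2u)\big)$. By Brascamp–Lieb it is at most $u$. So $\ln m_p-p(p-1)u/2$ is concave in $p$ and vanishes at $p=0$, which gives
$$m_p\le e^{p(p-1)u/2}\,m_1^p\qquad(p\ge1).\tag{8}$$
The function $\psi$ is concave with $\psi(0)=0$ and $\psi'(0)=1$. Hence $m_1=\psi'\le1$ and $\lambda\psi'\le\psi$.

Let $S=\sum_jY_j(u)$, and set $l=0$ under $P$ and $l=1$ under $Q$. The density of the epoch relative to $P$ is $(S/M)^l$. With $d=q-l\ge1$ and $S^{-d}=\Gamma(d)^{-1}\int_0^\infty\lambda^{d-1}e^{-\lambda S}\,d\lambda$, we get
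$$\mathbf E_*\prod_jw_j^{q_j}=\frac{M^{-l}}{\Gamma(d)}\int_0^\infty\lambda^{d-1}e^{-M\psi}\prod_jm_{q_j}\,d\lambda.$$
By (8), $\prod_jm_{q_j}\le m_1^q\prod_j\mathbf EY(u)^{q_j}$. Moreover,
$$\lambda^{d-1}m_1^q\le\lambda^{d-1}(\psi')^d\le\psi^{d-1}\psi'.$$
Substituting $x=\psi(\lambda)$ and using $\int_0^\infty x^{d-1}e^{-Mx}dx=\Gamma(d)M^{-d}$ proves the lemma. ∎

In particular,
$$\mathbf E_*\sum_{i,j}w_{ij}^{2p}\le nM^{-2p}e^{p(2p-1)u}\quad(p\ge1),\qquad\text{and so}\qquad\mathbf E_*R_u\le r_0(u).\tag{9}$$

**Proposition D.3.** *With $p,\kappa,k,D_k$ as in Theorem 3.2 and $r_0=r_0(u)$,*
$$\mathbf E_*|R_u-\mathbf E_*R_u|\le\sqrt{2\pi b}\,\kappa\,r_0,\tag{10}$$
$$\mathbf E_*(R_u-\mathbf E_*R_u)^{2k}\le k!\,((8k-4)b)^kD_k\,r_0^{2k},\tag{11}$$
$$r_0-\mathbf E_QR_u\le\kappa\,(Ee^b/M)^{1-1/p}\,r_0.\tag{12}$$

*Proof:* Regard $R_u$ as a function of $B(u)$, and write $R^{(i)}=\sum_jw_{ij}^2$. Then $\partial_{ij}R_u=2w_{ij}(w_{ij}-R^{(i)})$. Cauchy–Schwarz gives $\sum_jw_{ij}^3\ge(R^{(i)})^2$, and therefore
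$$|\nabla R_u|^2=4\sum_i\Big(\sum_jw_{ij}^4-2R^{(i)}\sum_jw_{ij}^3+(R^{(i)})^3\Big)\le4\sum_{i,j}w_{ij}^4.$$
Both $R_u$ and $|\nabla R_u|$ are invariant under permutations within an epoch. Under $Q$ we may thus fix the shifted coordinates, which makes $B(u)$ Gaussian with covariance $uI$. So (6) applies under both measures.

*Inequality (10).* Since $p\le2$, we have $(\sum w_{ij}^4)^{1/2}\le(\sum w_{ij}^{2p})^{1/p}$. Jensen's inequality, (9) and $r_0=ne^u/M^2$ give
$$\mathbf E_*|\nabla R_u|\le2n^{1/p}M^{-2}e^{(2p-1)u}\le2\kappa r_0.$$
Now apply the first inequality in (6).

*Inequality (11).* Expand $(\sum w_{ij}^4)^k$, and group the terms by the partition of $\{1,\dots,k\}$ that records which indices coincide. By Lemma D.2, a partition contributes at most $M^{-4k}\prod a_m$, where the product runs over its block sizes $m$ and $a_m=ne^{2m(4m-1)u}$.

The sequence $a_m$ is log-convex, so $a_m\le\max\{a_1,a_k^{1/k}\}^m$ for $1\le m\le k$. There are at most $k!$ partitions. Hence
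$$\mathbf E_*|\nabla R_u|^{2k}\le4^kk!\,M^{-4k}\max\{a_1^k,a_k\}\le4^kk!\,D_k\,r_0^{2k}.$$
Now apply the second inequality in (6).

*Inequality (12).* In the one-epoch notation of Lemma D.2, $\mathbf E_QR_u=E\cdot\mathbf E[Y_1(u)^2/S]$. Weighting by $e^{-u}Y_1(u)^2$ turns the law of $Y_1(u)$ into that of $W=e^{2u}Y(u)$. Jensen's inequality in the other $M-1$ summands gives
$$\frac{\mathbf E_QR_u}{r_0}\ge\mathbf E\frac M{M+W}\ge1-\mathbf E(W/M)^q=1-e^{q(q+3)u/2}M^{-q}\qquad(0\le q\le1).$$
Take $q=2-2/p$. Then $(q+3)/2=5/2-1/p\le p+1/2$, and $e^{q(p+1/2)b}M^{-q}=\kappa(Ee^b/M)^{1-1/p}$. ∎

### D.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2:* (a) By (9) and (10),
$$\mathbf E_*(R_u-r_0)_+\le\tfrac12\mathbf E_*|R_u-\mathbf E_*R_u|\le\sqrt{\pi b/2}\,\kappa\,r_0.$$
Lemma D.1(i) with $\rho=0$ gives the lower bound. Similarly, $\mathbf E_Q(r_0-R_u)_+$ is at most the same quantity plus the right side of (12). Lemma D.1(ii) gives the upper bound.

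(b) For $g>0$, the maximum of $(x-g)/x^{2k}$ over $x\ge g$ is
$$\frac{(1-\frac1{2k})^{2k-1}}{2k\,g^{2k-1}}\le\frac1{4k\,g^{2k-1}}.$$
Use this with $x=R_u-\mathbf E_*R_u$ and $g=\rho r_0$. By (9) and (11),
$$\mathbf E_*\big(R_u-(1+\rho)r_0\big)_+\le\frac{\rho\,(k-1)!}4\Big(\frac{(8k-4)b}{\rho^2}\Big)^kD_k\,r_0.$$
Lemma D.1(i) gives the claim, since $4\sqrt{2\pi(1+\rho)}>10$. ∎

*Proof of Corollary 3.3:* Apply Theorem 3.2(b) with $E=k=1$ and $\rho=\sqrt{\ln M/M}$. Then $\nu\sqrt{1+\rho}\le\mu':=\mu+\gamma'_M$. So $f_1\ge G_{\mu'}-\eta$ with
$$\eta=\frac{2be^{4b}\sqrt{e^b-1}}{5M\sqrt{\ln M}}.$$
The case $\hat\delta_M=1$ is trivial, so assume $\hat\delta_M=\eta/(2\Phi(-\mu'/2))<1$.

Write $H^g(h)=\sup_a\{1-ha-g(a)\}$. Symmetric trade-off functions are ordered by these values for $h\ge1$ (Dong et al., 2022, Proposition 2.12). By Section 3.3 of the same paper, $g=G_{\mu'}\otimes f_{0,\hat\delta_M}$ equals $(1-\hat\delta_M)G_{\mu'}(a/(1-\hat\delta_M))$ on $[0,1-\hat\delta_M]$ and vanishes elsewhere.

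For $h\ge1$ we have $1-H^{G_{\mu'}}(h)\ge2\Phi(-\mu'/2)$. Therefore
$$H^g(h)=H^{G_{\mu'}}(h)+\hat\delta_M\big(1-H^{G_{\mu'}}(h)\big)\ge H^{G_{\mu'}}(h)+\eta\ge H^{f_1}(h).\qquad∎$$

## E Limit Curves: Proof of Theorem 4.1

We pass to subsequences freely. Let $t=t_n$, so that $t\sim\sqrt{2\ln n}$, and put
$$\tau=y(t),\qquad V=\mathbf E\min\{Y,\tau\}^2,\qquad N(x)=n\,\mathbf P[Y>\tau x]=\frac{\Phi(-t-\sigma\ln x)}{2\Phi(-t)}.$$
The hazard rate $\varphi(t)/\Phi(-t)$ is increasing and asymptotic to $t$. Hence, if $\sigma\to0$, then for every $x>0$,
$$N(x)\to\tfrac12x^{-\alpha}\qquad\text{and}\qquad N(x)\le\tfrac12x^{-\alpha_n},\quad\text{where }\alpha_n=\frac{\sigma\varphi(t)}{\Phi(-t)}\to\alpha.\tag{13}$$
For $\alpha=\infty$ the limit is $\infty$ when $x<1$ and $0$ when $x>1$. Integration of tails gives
$$\frac{nV}{\tau^2}=\int_0^12xN(x)\,dx,\qquad\frac{n\omega_t}\tau=\int_1^\infty N(x)\,dx.\tag{14}$$

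Since $U_t$ is a $1$-Lipschitz function of $\min\{Y,\tau\}$, is at least as large, and has mean at most $1$, we have $V-1\le v_t\le V$. Finally, for $\alpha>0$,
$$\tau=n^{1-(1-1/\alpha)^2+o(1)},\qquad e^b=n^{2/\alpha^2+o(1)}.\tag{15}$$

### E.1 The Linear Statistic

Let $Z=\frac1M\sum_{i,j}(Y_{ij}-1)$ and $\Psi(\lambda)=\ln\mathbf Ee^{-\lambda Z/c}$. The function $\Psi$ is non-negative and non-decreasing on $[0,\infty)$.

**Proposition E.1.** *Let $\alpha>1$. Then:*

*(i) $\nu_t+E\omega_t=O(c)$, and $\Psi(\lambda)=O(\lambda+\lambda^2)$ uniformly in $\lambda\ge0$.*

*(ii) $\Psi(\lambda)\to\lambda^\beta$ for every $\lambda\ge0$, and $q_{Z/c}\to q_{S_\beta}$ in $L^1(0,1)$.*

*Proof:* Suppose (i) holds. Then $(Z/c)_-$ and each $e^{-\lambda Z/c}$ are uniformly integrable, and $Z/c$ is tight because it is centered. By uniqueness of Laplace transforms, convergence of $Z/c$ to $S_\beta$ in law is equivalent to $\Psi(\lambda)\to\lambda^\beta$ for all $\lambda\ge0$. Either one gives $\mathbf E|Z/c|=2\mathbf E(Z/c)_-\to\mathbf E|S_\beta|$, and hence $L^1$ convergence of the quantile functions. So it suffices to prove (i) and one of the two convergences.

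*Case 1: $\sigma$ is bounded away from $0$.* Here $\alpha=\infty$, and the kurtosis $e^{4b}+2e^{3b}+3e^{2b}-3$ of $Y$ is bounded. For large $n$ we have $|Y-U_t|\le|Y-1|\mathbf 1_{|X|>t}$. Cauchy–Schwarz gives
$$\mathbf E(Y-U_t)^2=O\big((e^b-1)/\sqrt n\big),\qquad\omega_t\le\sqrt{(e^b-1)/(2n)}.$$
Thus $\nu_t\sim\nu$ and $E\omega_t\le\nu$.

By (8) with $p=2$ and $u=b$, the second derivative of $\ln\mathbf Ee^{-\lambda(Y-1)}$ is $m_2-m_1^2\le e^b-1$. So $\Psi(\lambda)\le\lambda^2\nu^2/(2c^2)$. Lyapunov's central limit theorem gives convergence in law.

*Case 2: $\sigma\to0$.* For large $n$ we have $t\ge1/\sigma$, so $V\ge e^b\Phi(-1/\sigma)\to\infty$ and $v_t\sim V$. By (13) and (14), $E\omega_t=O(\tau/M)$.

The function $g(x)=e^{-x}-1+x$ satisfies $g(x+x')\le x^2/2+x'$ for $x,x'\ge0$. Therefore
$$\Psi(\lambda)\le n\,\mathbf Eg\Big(\frac{\lambda Y}{Mc}\Big)\le\frac{\lambda^2EV}{2Mc^2}+\frac{\lambda E\omega_t}c,$$
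and (i) follows once $\nu_t+E\omega_t=O(c)$ is known.

Suppose $\alpha\ge2$. Fatou's lemma in (14) gives $nv_t/\tau^2\to\infty$, that is, $\tau/M=o(\nu_t)$. Hence $E\omega_t=o(c)$. The summands $\xi_{ij}/M$ are bounded by $\tau/M=o(c)$, so Lindeberg's theorem gives $\sum_iA_i/c\to S_2$ in law. By Proposition C.1, $\mathbf E|Z-\sum_iA_i|\le2E\omega_t=o(c)$, so $Z/c$ has the same limit.

Suppose $1<\alpha<2$. Then (13) and (14) give $\nu_t=O(\tau/M)=O(c)$. By dominated convergence,
$$I:=n\,\mathbf Eg(\lambda Y/\tau)=\int_0^\infty\lambda(1-e^{-\lambda x})N(x)\,dx\ \longrightarrow\ \frac{\Gamma(2-\alpha)}{2(\alpha-1)}\lambda^\alpha.$$
Moreover,
$$\ln\mathbf Ee^{-\lambda MZ/\tau}=n\Big[\frac\lambda\tau+\ln\Big(1-\frac\lambda\tau+\frac In\Big)\Big]=I+O(n/\tau^2),$$
and $n/\tau^2\to0$ by (15). By the definition of $c$, $\Psi(\lambda)\to\lambda^\alpha$. ∎

### E.2 Proofs of Theorem 4.1 and Corollary 4.2

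By the Neyman–Pearson lemma, $T(P,Q)(a)=\int_0^{1-a}q_L(x)\,dx$.

*Proof of Theorem 4.1(i):* If $\alpha<1$, reject when some coordinate exceeds $\sqrt{2\ln n}$. Both error probabilities tend to $0$, so both sides of the claim tend to $1$.

Let $\alpha=1$. By (13), (14) and Fatou's lemma, $nv_t/\tau^2=O(1)$ and $n\omega_t/\tau\to\infty$. Hence
$$\nu_t=o(E\omega_t),\qquad\Phi(1/\sigma-t)=\omega_t+\frac\tau{2n}\sim\omega_t.$$
The function $J(x)=1-(1-x)^E$ is concave and increasing with $J(0)=0$, so it preserves asymptotic equivalence. It suffices to prove $\delta_E\sim J(\omega_t)$.

If $E\omega_t$ is bounded, Proposition C.1 gives $\delta_E\le(1+o(1))J(\omega_t)$. If $E\omega_t\to\infty$, the same holds because $J(\omega_t)\to1$.

Conversely, fix $x>1$ and let $t'=t+\sigma\ln x$. Then $\omega_t\ge\omega_{t'}\ge\omega_t-x\tau/(2n)$, so $\omega_{t'}\sim\omega_t$. Also $\Phi(t')^n\ge1-N(x)\to1-1/(2x)$. Apply Proposition C.2 at $t'$ and let $x\to\infty$. ∎

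*Proof of (ii):* Write the $i$-th factor of $L$ as $1+A_i+A'_i$. By Proposition C.1, $1+A_i\ge0$ and $\mathbf E|A'_i|\le2\omega_t$. Expand the product, and separate the terms with zero, one, and at least two factors $A'_i$. Independence of the epochs and (5) give
$$\mathbf E|L-1-Z|\le\sqrt{e^{\nu_t^2}-1-\nu_t^2}+2E\omega_t\sqrt{e^{\nu_t^2}-1}+\big(e^{2E\omega_t}-1-2E\omega_t\big)=O(c^2).$$
So $q_{(L-1)/c}\to q_{S_\beta}$ in $L^1$. This gives the formula for the curve, and $\delta_E/c\to\frac12\mathbf E|S_\beta|$.

For $x>0$, the characteristic function of $S_\beta$ is $e^{-\theta x^\beta}$ with $\theta=e^{\mathrm i\pi(1-\beta/2)}$. Hence
$$\tfrac12\mathbf E|S_\beta|=\frac1\pi\operatorname{Re}\int_0^\infty\frac{1-e^{-\theta x^\beta}}{x^2}\,dx=\frac{\Gamma(1-1/\beta)\sin(\pi/\beta)}\pi=\frac1{\Gamma(1/\beta)}.\qquad∎$$

*Proof of (iii) and (iv):* Let $\bar Y=\frac1M\sum_jY_{1j}$, so that $\mathbf Ee^{-\lambda\bar Y}=e^{-\lambda+\Psi(c\lambda)/E}$. Fix $z\in(0,1)$. The identity $x^z=\frac z{\Gamma(1-z)}\int_0^\infty(1-e^{-\lambda x})\lambda^{-z-1}d\lambda$ gives
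$$E\cdot(1-\mathbf E\bar Y^z)=\frac z{\Gamma(1-z)}\int_0^\infty e^{-\lambda}\,E\cdot\big(e^{\Psi(c\lambda)/E}-1\big)\lambda^{-z-1}\,d\lambda.\tag{16}$$

Suppose $c\to\infty$. Since $\Psi$ is non-decreasing, Proposition E.1 gives $\Psi(c\lambda)\to\infty$ for every $\lambda>0$. By Fatou's lemma, (16) tends to infinity, so $\mathbf EL^z\to0$. Then $\delta_E=1-\mathbf E\min\{L,1\}\ge1-\mathbf EL^z\to1$, which proves (iv).

Suppose $c\to c_0\in(0,\infty)$. By (15) and $v_t\le e^b$ we have $c/E\to0$, so $E\to\infty$. We split the integral in (16) at $\sqrt E$.

- For $\lambda\le\sqrt E$, the ratio $\Psi(c\lambda)/E$ is bounded. The integrand is therefore $O\big(e^{-\lambda}(1+\lambda)\lambda^{-z}\big)$.
- For $\lambda>\sqrt E$, we have $\mathbf Ee^{-\lambda\bar Y}\le\mathbf Ee^{-\sqrt E\,\bar Y}=O(e^{-\sqrt E})$. This range contributes $o(1)$.

By dominated convergence, (16) tends to $c_0^\beta z\Gamma(\beta-z)/\Gamma(1-z)$. Thus $\mathbf EL^z$ converges to the stated expression.

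Since $\mathbf EL=1$, the laws of $L$ are tight and $L^z$ is uniformly integrable. So every limit point $\Lambda$ has the stated moments. Letting $z\downarrow0$ and $z\uparrow1$ shows that $\Lambda>0$ and $\mathbf E\Lambda=1$. Moments on an interval determine the law of $\ln\Lambda$. Hence $L\to\Lambda$ in law with convergence of the means, so $q_L\to q_\Lambda$ in $L^1$. ∎

*Proof of Corollary 4.2:* Here $\alpha=s\sqrt{2(1+\gamma)}$. If $\alpha\ge2$, then $e^b\Phi(t-2/\sigma)\le V\le e^b$ gives $v_t=e^bM^{o(1)}$. Together with (15), this shows that $c=M^{x(s)+o(1)}$, where
$$x(s)=\gamma-\Big(\sqrt{1+\gamma}-\frac1{s\sqrt2}\Big)^2\quad(1<\alpha\le2),\qquad x(s)=\frac{\gamma-1+s^{-2}}2\quad(\alpha\ge2).$$
This function is continuous and strictly decreasing. It tends to $\gamma$ as $\alpha\downarrow1$ and equals $(3\gamma-1)/4$ at $\alpha=2$. Solving $x(s)=0$ gives $s_*$. Parts (ii) and (iv) of Theorem 4.1 now prove (i) whenever $\alpha>1$.

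It remains to treat $\alpha\le1$ with $s<s_*$. If $\gamma=0$, then $\alpha<1$ and Theorem 4.1(i) applies. If $\gamma>0$, increase $s$ until $\alpha>1$ while keeping $s<s_*$. Adding noise is post-processing, so this does not increase $\delta_E$.

The first claim in (ii) is the case $\gamma=0$ of the formula for $x(s)$. For the second, take $N$ with $n=M$. It satisfies $N\big(y(t_{EM})/y(t_M)\big)=1/(2E)$. By (13) and monotonicity, $y(t_{EM})/y(t_M)\to E^{1/\alpha}$. Now apply Theorem 4.1(ii). ∎

## F Optimality: Proof of Proposition 4.3

By (3), if $f_E\ge G_{\nu'}-\eta$, then $\eta\ge H_h(Q\|P)-K(1,\nu'^2)$ for every $h>0$, with $K$ as in Lemma D.1.

*(i)* Let $W=(L-1)/\nu$. This is a standardized sum of $M$ copies of $Y$, with skewness $(e^b+2)\nu$. For summands with a density and a finite third moment, the non-uniform Edgeworth expansion (Petrov, 1975, Chapter VI) gives, uniformly in $x$,
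$$\mathbf P[W>x]=\Phi(-x)+\tfrac16(e^b+2)\nu\,(x^2-1)\varphi(x)+\frac{o(\nu)}{1+|x|^3}.$$
Take $h=1+\nu$ and integrate over $x>1$. Since $\int_1^\infty(x^2-1)\varphi(x)\,dx=\varphi(1)$,
$$H_h(Q\|P)=\nu\,\mathbf E(X-1)_++\tfrac16(e^b+2)\varphi(1)\nu^2+o(\nu^2).$$
On the Gaussian side, $e^{\nu X-\nu^2/2}=1+\nu X+\frac12\nu^2(X^2-1)+O(\nu^3)$ in $L^1$. Hence
$$K(1,\nu^2)=\nu\,\mathbf E(X-1)_++\tfrac12\varphi(1)\nu^2+o(\nu^2).$$
The difference is $(e^b-1)^2\varphi(1)/(6M)+o(1/M)$.

*(ii)* Take $k=\lfloor\sigma^2\ln n/8\rfloor$ in Theorem 3.2(b). Then $e^{4kb}\le\sqrt n$, so $D_k=\exp(-(1+o(1))\sigma^2\ln^2n/8)$. The other factors of $\eta$ are at most $e^{O(k\ln k)}$. This proves the upper bound.

For the lower bound take $h=1+x$ with $x=\nu\ln^2n\to0$, and let $\nu'=\nu\sqrt{1+\rho}$. Then
$$K(1,\nu'^2)\le\Phi\big(\nu'/2-(\ln h)/\nu'\big)=e^{-\Omega(\ln^4n)}.$$
Jensen's inequality, conditionally on $Y_{11}$, gives
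$$H_h(Q\|P)\ge\frac1M\,\mathbf E(Y-1-Mx)_+\ge\frac1n\,\mathbf P[Y\ge2+Mx].$$
Since $Mx=\sqrt{n(e^b-1)}\,\ln^2n$, the right side is $\exp(-(1+o(1))\sigma^2\ln^2n/8)$.

*(iii)* If $\alpha>2$, fix $p\in(1,2]$ with $p<\alpha^2/4$. By (15), $\kappa=n^{-\Omega(1)}$, while $1/\sigma=O(\sqrt{\ln n})$. Both errors in Theorem 3.2(a) are therefore $o(\nu)$.

If $1<\alpha<2$, then (15) gives $c/\nu=n^{-2(1/\alpha-1/2)^2+o(1)}\to0$. As $\nu=O(1)$, Theorem 4.1(ii) gives $\delta_E=o(\nu)$. The largest gap of $G_\nu$ below the diagonal is $2\Phi(\nu/2)-1$, which is of order $\nu$. ∎
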